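# On the Limits of Objective Reduction: Sharp Thresholds for Independent Random Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective reduction seeks fewer objectives that induce the same dominance relation as the given ones. One may omit objectives, combine them linearly, or replace them by arbitrary new functions. We determine when each approach succeeds for $m$ solutions and $k$ objectives with independent uniform values. All results hold with probability tending to one as $m\to\infty$. For arbitrary functions, the number of objectives needed is the dimension of the random $k$-dimensional order. It is exactly $k$ for $k\le\log_{\pi/2}m-O(\log\log m)$, and at most three for $k\ge\log_{\pi/2}m+1$. Linear combinations save no objective up to $k=2\log_2m-O(\log\log m)$, and two of them, with signed weights, suffice once $k-2\log_2m\to\infty$. Beyond this second threshold, we give an explicit asymptotic formula for the size of a minimum objective subset when $\ln k=m^{\alpha+o(1)}$ with $0\le\alpha<1$. We also show that this size drops to a fixed $d\ge2$ at $k=m^{(1+o(1))m/(d(d-1))}$.

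## 1 Motivation

Every additional objective makes it harder to search for trade-off solutions and to choose among them. It is therefore natural to ask how many objectives a dominance relation really needs. Brockhoff and Zitzler [6] formalized this question as the minimum objective subset problem (MOSS) and proved it $\mathcal{NP}$-hard. They noted that the order dimension, which allows arbitrary new objectives, is only a lower bound for MOSS. They also ran experiments with independent uniform objective values and asked how the minimum subset size behaves as the number $k$ of objectives grows, expecting the limit 2. Two questions are left open by their study: when is a typical instance reducible at all, and how much is gained by constructing objectives instead of selecting them?

Linear constructions have been studied through heuristics [7] and, recently, through cone geometry [16]. In particular, Karzand [16] shows that fewer than $k$ linear scores cannot reproduce dominance on a set with nonempty interior in $\mathbb R^k$. A finite set of solutions imposes far fewer constraints, and the issue is how large it must be before reduction becomes impossible.

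The random instances of [6] are the random $k$-dimensional orders of Winkler [18]. For fixed $k$, their dimension is $k$ with probability tending to one. Bollobás and Brightwell [3] let $k$ grow with the number $m$ of solutions and found thresholds for chains and degrees. Dominated solutions disappear at $k=2\log_2m$, and the fluctuations of their number are now known in detail [2, 14]. The paper [3] is the closest earlier work, since it also gives some bounds on the dimension for large $k$.¹ To our knowledge, the threshold for the dimension has not been located before. Results for random graph orders, such as [12], concern a different model with independent edges. The following example shows that the kind of reduction matters.

**Example 1** *The vectors $(1,2,3)$, $(2,3,1)$, $(3,1,2)$ are pairwise incomparable. Omitting any objective creates a dominated solution, yet the two objectives $f_1,-f_1$ preserve the order. In contrast, take solutions $a^1,\dots,a^k,b^1,\dots,b^k$ such that $a^i$ dominates $b^j$ exactly when $i\ne j$. No $k-1$ objectives describe this* standard example *of size $k$ [17].*

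Standard examples are the usual certificate of large dimension, but they do not explain the random problem. For $k\ge2.1\ln m$, the expected number of ways in which three solutions dominate three others is at most $m^620^{-k}=o(1)$. So there is not even a standard example of size six. Nevertheless, we will see that the dimension remains exactly $k$ up to $\log_{\pi/2}m\approx2.214\ln m$.

For independent uniform objective values and $m\to\infty$, we

- prove that the dimension falls from $k$ to at most three in a window of width $O(\log\log m)$ at $k=\log_{\pi/2}m$ (Theorem 1),
- prove that linear reduction becomes possible only at $k\approx2\log_2m\approx2.885\ln m$, so that between the two thresholds three nonlinear objectives do what no $k-1$ linear ones can (Theorem 2), and
- answer the question of [6] by describing the slow descent of the minimum subset size from about $2\log_2m$ to 2 (Theorems 3 and 4).

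The proofs of three lemmas are given in the appendix.

¹ We know these bounds only from the abstract of [3], which claims no threshold for the dimension. Our proofs do not use them.

## 2 Three Notions of Objective Reduction

### 2.1 Representations and the Random Problem

We identify a solution with its objective vector $(f_1,\dots,f_k)$. The search space is then a set $X\subset\mathbb R^k$, and weak Pareto dominance is the componentwise order $\le$.

**Definition 1** *A map $F:X\to\mathbb R^d$* represents *$X$ iff $x\le y\iff F(x)\le F(y)$ for all $x,y\in X$. The least $d$ for which a representation exists is denoted by*

- $k_{\min}$ *if the components of $F$ must be original objectives,*
- $k_{\rm lin}$ *if they must be real linear combinations of the original objectives,*
- $k_{\dim}$ *if they are arbitrary.*

In each case $F$ may depend on $X$. Thus $k_{\min}$ is the optimum of MOSS, $k_{\dim}$ is the Dushnik–Miller dimension [17], and $k_{\dim}\le k_{\rm lin}\le k_{\min}\le k$.

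**Definition 2** *In the* random problem, *$X$ consists of $m$ independent uniform points of the cube $Q=(0,1)^k$.*

We let $m\to\infty$ with $k=k(m)\ge2$, and write *whp* for "with probability tending to one". Throughout,
$$L=\ln m,\qquad \rho=2/\pi,\qquad \eta=L^{-4}.$$
The laws of $k_{\min}$ and $k_{\dim}$ do not change if the uniform distribution on $(0,1)$ is replaced by another continuous distribution.

### 2.2 From the Objective Space to a Finite Search Space

To rule out a reduction, we first find a distribution of test pairs on which every reduction errs with noticeable probability. We then show that an error also occurs within $X$. This requires the distribution to be well spread.

**Definition 3** *Let $A,B$ be probability spaces. A measurable function $\ell:A\times B\to[0,\infty)$ is* $(W,M)$-bounded *iff $\ell\le W$, $\int\ell(a,b)\,db\le M$ for all $a$, and $\int\ell(a,b)\,da\le M$ for all $b$.*

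In the next two lemmas, $a_1,\dots,a_n\in A$ and $b_1,\dots,b_n\in B$ are independent samples. The first lemma is a lower tail bound in the spirit of Janson's inequality [15].

**Lemma 1.** *If $\ell$ is $(W,M)$-bounded and $\mu=\iint\ell>0$, then*
$$\Pr\Big[\frac1{n^2}\sum_{i,j}\ell(a_i,b_j)\le\frac\mu6\Big]\le2\exp\Big(-\frac{\mu n}{22(M+W/n)}\Big).$$

The second lemma handles all labelings of the sample at once. It is a weighted variant of the subsampling theorem of Barak, Hardt, Holenstein, and Steurer [1], whose method goes back to Goldreich, Goldwasser, and Ron [13].

**Lemma 2.** *Let $w$ be $(W,M)$-bounded, let $\Lambda$ be a finite set, and let $\ell(a,b;\sigma,\tau)\in[0,w(a,b)]$ be measurable for all $\sigma,\tau\in\Lambda$. Suppose that $0<\varepsilon\le1$ and*
$$\iint\ell(a,b;F(a),G(b))\,da\,db\ge\varepsilon$$
*for all measurable $F:A\to\Lambda$ and $G:B\to\Lambda$. Put $r=\lceil500W\varepsilon^{-1}\ln(4n|\Lambda|)\rceil$ and suppose $n\ge2r$. Then the probability that there are labels $\sigma_i,\tau_j\in\Lambda$ with $\ell(a_i,b_j;\sigma_i,\tau_j)=0$ for all $i,j$ is at most*
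$$2\,(n|\Lambda|)^{2r}\exp\Big(-\frac{\varepsilon n}{44(M+1)}\Big).$$

Both lemmas are proved in Appendix A. The test pairs come from splitting a single comparable pair into a standard example. Each new point differs from an old one in only one coordinate, so the densities grow by little. Call $(a,b)\in Q^2$ *separated* if $b_i-a_i\ge4\eta$ for all $i$.

**Lemma 3.** *Let $(a,b)$ be a random separated pair with a $(W,M)$-bounded density on $Q\times Q$. Given $(a,b)$, choose independently and uniformly*
$$u_i\in(a_i+\eta,\,a_i+2\eta),\qquad v_i\in(a_i+2\eta,\,a_i+3\eta)\qquad(1\le i\le k).$$
*Obtain $a^i$ from $a$ by replacing $a_i$ with $v_i$, and $b^j$ from $b$ by replacing $b_j$ with $u_j$. Let $(a^*,b^*)=(a^i,b^j)$ for independent uniform indices $i,j$. Then*

*(i) $(a^*,b^*)$ has a $(W/\eta^2,M/\eta)$-bounded density;*

*(ii) for all measurable $F,G:Q\to\mathbb R^{k-1}$, the statements $a^*\le b^*$ and $F(a^*)\le G(b^*)$ have different truth values with probability at least $1/k^2$.*

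**Proof:** (i) Fix $i,j$. The joint density of $(a,b,v_i,u_j)$ is at most $W/\eta^2$. The densities of $(a,v_i)$ and of $(b,u_j)$ are at most $M/\eta$. Integrating out the replaced coordinates over $(0,1)$ preserves these bounds, and so does averaging over $i,j$.

(ii) Since $a_i<u_i<v_i<b_i$, we have $a^i\le b^j$ exactly when $i\ne j$. Suppose that $F,G$ are correct on all $k^2$ pairs. For each $i$ there is then a component $c$ with $F_c(a^i)>G_c(b^i)$. Two indices $i\ne j$ share such a component, which gives
$$F_c(a^i)>G_c(b^i)\ge F_c(a^j)>G_c(b^j)\ge F_c(a^i).$$
This is impossible, so at least one of the $k^2$ pairs is always wrong. □

## 3 Reduction to Arbitrary Objectives

**Theorem 1.** *In the random problem, whp*

*(a) $k_{\dim}=k$ if $k\le\log_{\pi/2}m-100\ln\ln m$;*

*(b) $k_{\dim}\le3$ if $k\ge\log_{\pi/2}m+1$.*

The constant arises because $\rho=2/\pi$ is the norm of the integration operator on $L^2(0,1)$. The dominance kernel, scaled by the number of solutions, therefore has norm $m\rho^k$. Such norms are known to govern the phase transition of inhomogeneous random graphs [4]. That theory does not apply here, since the kernel varies with $m$ and the edges are determined by the points.

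### 3.1 Proof That No Objective Can Be Saved

**Proof of Theorem 1(a):** The assumption gives $k\le3L$ and $m\rho^k\ge L^{45}$. All implied constants are absolute.

*Step 1: a distribution on comparable pairs.* Let $\varphi(x)=\sqrt2\cos(\pi x/2)$ and $\psi(x)=\sqrt2\sin(\pi x/2)$. Then $\int_0^y\varphi=\rho\psi(y)$ and $\int_x^1\psi=\rho\varphi(x)$. Hence
$$q(x,y)=\rho^{-1}\varphi(x)\psi(y)\,\mathbf 1_{x<y}$$
is a probability density with marginals $\varphi^2$ and $\psi^2$, and $q\le\pi$. Draw the $k$ pairs $(a_i,b_i)$ independently from $q$. Put $\Phi(a)=\prod_i\varphi(a_i)$ and $\Psi(b)=\prod_i\psi(b_i)$. The density of $(a,b)$ is at most $\rho^{-k}\Phi(a)\Psi(b)$, and its marginals are $\Phi^2$ and $\Psi^2$.

*Step 2: balancing the two sides.* We claim that for some $T>0$,
$$\Pr\big[\Phi(a),\Psi(b)\in[T,11T]\big]=\Omega(k^{-2}).\tag{1}$$
The vector $(\ln\varphi(a_i),\ln\psi(b_i))$ has finite second moments. Its law is invariant under exchanging the two entries, because $q$ is invariant under $(x,y)\mapsto(1-y,1-x)$.

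By Chebyshev's inequality, the sum of the first $\lfloor k/2\rfloor$ of these vectors lies with probability at least $1/2$ in a fixed square of side $O(\sqrt k)$. So it lies in some unit square $I\times J$ with probability $\Omega(1/k)$. Independently, the sum of the next $\lfloor k/2\rfloor$ vectors lies in $J\times I$ with the same probability. Both entries of the total then lie in $I+J$, an interval of length 2.

If $k$ is odd, we also require $(a_k,b_k)\in(\frac14,\frac12)\times(\frac12,\frac34)$. This has constant probability and gives $\varphi(a_k),\psi(b_k)\in[1,\sqrt2]$. Since $\sqrt2e^2<11$, (1) follows.

The pair fails to be separated with probability at most $4\pi k\eta=O(L^{-3})$. So the event in (1) and separation hold together with probability $\Omega(L^{-2})$. Conditioned on both, $(a,b)$ has an $\big(O(L^2T^2\rho^{-k}),\,O(L^2T^2)\big)$-bounded density.

*Step 3: the test pairs.* Apply Lemma 3 to the conditioned pair. The density of $(a^*,b^*)$ is $\big(O(L^{10}T^2\rho^{-k}),\,O(L^6T^2)\big)$-bounded.

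Since $v_i\le1-\eta$, we have $\varphi(v_i)\ge\sqrt2\eta\ge\eta\varphi(a_i)$. Likewise $u_j\ge\eta$ gives $\psi(u_j)\ge\eta\psi(b_j)$. Therefore
$$a^*\in A:=\{\Phi\ge\eta T\},\qquad b^*\in B:=\{\Psi\ge\eta T\}.$$
By symmetry, $A$ and $B$ have the same volume $V$, and $\int\Phi^2=1$ gives $VT^2\le L^8$.

Equip $A$ and $B$ with their uniform probability measures. This multiplies the joint density by $V^2$ and the marginal densities by $V$. So $(a^*,b^*)$ has a $(W,M)$-bounded density $w$ on $A\times B$, where, for a constant $C$,
$$W=CL^{18}V\rho^{-k},\qquad M=CL^{14}.$$
As $w$ is a probability density, $W\ge1$. Moreover,
$$Vm=\frac{W\,m\rho^k}{CL^{18}}=\Omega(WL^{27}).\tag{2}$$

*Step 4: passing to $X$.* Split $X$ into two halves by index and put $n=\lfloor Vm/4\rfloor$. By (2), $Vm\to\infty$. So whp the first half has at least $n$ points in $A$ and the second half at least $n$ points in $B$. Condition on which points these are, and take the first $n$ on each side. They are independent and uniform in $A$ and $B$, respectively.

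Let $\Lambda=\{1,\dots,m\}^{k-1}$. Define $\ell(a,b;\sigma,\tau)=w(a,b)$ if the statements $a\le b$ and $\sigma\le\tau$ have different truth values, and $\ell=0$ otherwise. By Lemma 3(ii), the hypothesis of Lemma 2 holds with $\varepsilon=k^{-2}$. Since $\ln(4n|\Lambda|)=O(L^2)$, we have $r=O(WL^4)$. By (2), $n\ge2r$ and
$$2r\ln(n|\Lambda|)=O(WL^6),\qquad\frac{\varepsilon n}{44(M+1)}=\Omega(WL^{11}).$$
Thus whp no labeling makes $\ell$ vanish on the sample. A representation of $X$ by fewer than $k$ objectives would give such a labeling: replace values by ranks, and add constant components if necessary. Hence $k_{\dim}=k$ whp. □

### 3.2 Proof That Three Objectives Suffice

Call a simple graph a *bicycle* if it consists either of three internally disjoint paths with the same two ends, or of two cycles joined by a path. The joining path may have length zero, in which case the cycles share one vertex. A bicycle on $v$ vertices has $v+1$ edges, and every connected graph with more than one cycle contains a bicycle. For a graph $H$ on $\{1,\dots,v\}$, put
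$$p(H)=\operatorname{vol}\{x\in[0,1]^v:\ x_i+x_j<1\text{ for all edges }ij\text{ of }H\}.$$

**Lemma 4.** *Every bipartite bicycle $H$ on $v$ vertices satisfies $p(H)\le0.99\,\rho^v$.*

The proof is in Appendix B.

**Proof of Theorem 1(b):** Now $m\rho^k\le\rho$. The expected number of chains of three solutions is at most $m^36^{-k}\le(\pi^3/48)^k\to0$. So whp the order has height at most two, and every edge of its comparability graph joins a lower vertex to an upper vertex.

Fix a bipartite bicycle $H$ on $v$ vertices together with a choice of its lower side. Up to isomorphism there are $O(v^2)$ possibilities. For $v$ given solutions, one objective respects all edges of $H$ with probability $p(H)$, as one sees by substituting $1-x$ for $x$ at the upper vertices. By Lemma 4, the expected number of copies of all such $H$ is at most
$$\sum_vO(v^2)\,m^v(0.99\rho^v)^k\le0.99^k\sum_vO(v^2)\rho^v\to0.$$
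Hence whp every component has at most one cycle, and the graph is outerplanar. Felsner, Trotter, and Wiechert [10] proved that a poset of height at most two with an outerplanar cover graph has dimension at most three. At this height, the cover graph is the comparability graph. □

## 4 Reduction to Linear Combinations

The next theorem covers weighted sums, principal components, and every other linear method, even if the weights are chosen after inspecting $X$.

**Theorem 2.** *In the random problem, whp*

*(a) $k_{\rm lin}=k_{\min}=k$ if $k\le2\log_2m-100\ln\ln m$;*

*(b) $k_{\rm lin}=2$ if $k-2\log_2m\to\infty$.*

**Proof:** In (b), the expected number of comparable pairs is at most $m^22^{-k}\to0$. So $X$ is whp an antichain. It is represented by $(f_1,-f_1)$ and by no single function.

For (a), Theorem 1(a) allows us to assume $k\ge2.2L$. We also have $k\le3L$ and $m^22^{-k}\ge L^{69}$.

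We first treat one fixed map. Let $(a,b)$ be uniform on $\{a\le b\}\subset Q^2$. Its density is $2^k$, with marginals $\prod_i2(1-a_i)$ and $\prod_i2b_i$. The logarithm of each factor has mean $\int_0^12y\ln(2y)\,dy=\ln2-\frac12$. By the law of large numbers, whp both products are at most $2^ke^{-0.49k}\le2^k/m$. The pair is separated with probability at least $1-8k\eta$.

Condition on these events and apply Lemma 3. The resulting test pair has a $(W,W/m)$-bounded density $w$ with $W=2^{k+1}L^8$. For a fixed measurable $F:Q\to\mathbb R^{k-1}$, let $\ell$ equal $w$ on the pairs where $F$ errs, and zero elsewhere. Then $\iint\ell\ge k^{-2}$. By Lemma 1 with $n=\lfloor m/3\rfloor$,
$$\Pr[F\text{ represents }2n\text{ independent uniform points}]\le2\exp\big(-\Omega(m^22^{-k}L^{-10})\big).\tag{3}$$

To treat all linear maps, we use sample compression, cf. [11]. For a weight vector $z\in\mathbb R^k$, consider the polyhedron of all $z'$ such that, for $x,y\in X$,
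$$\langle z',y-x\rangle\ge1\ \text{ if }\langle z,y-x\rangle>0,\qquad\langle z',y-x\rangle\ge0\ \text{ if }\langle z,y-x\rangle=0.$$
It contains a multiple of $z$, and each of its points induces the same preorder on $X$ as $z$. Its point of least norm lies in the span of the active constraint normals. That point is therefore the least-norm solution of at most $k$ equations $\langle z',y-x\rangle=e$, with $x,y\in X$ and $e\in\{0,1\}$.

So if $k_{\rm lin}<k$, some representing map into $\mathbb R^{k-1}$ is described by at most $k^2$ pairs of solution indices and as many bits. There are $\exp(O(L^3))$ descriptions. Fix one and condition on the at most $2k^2$ solutions that it names. The map is now fixed (take it to be zero if the equations are inconsistent), and at least $2n$ independent uniform solutions remain. By (3), it represents them with probability at most $2\exp(-\Omega(L^{59}))$. A union bound completes the proof. □

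Inequality (3) does not use linearity. For $2.2L\le k\le2\log_2m-100\ln L$, it shows that any family of at most $\exp(m^22^{-k}L^{-11})$ maps into $\mathbb R^{k-1}$, fixed in advance, whp contains no representation. Between the thresholds, the three objectives of Theorem 1(b) must therefore store about as many bits as there are comparable pairs, up to a power of $\ln m$.

## 5 The Size of a Minimum Objective Subset

By Theorem 2(a), $k_{\min}=k$ up to about $2\log_2m$ objectives. When $k-2\log_2m\to\infty$, the order is whp an antichain, and $k_{\min}$ is the least number of objectives that already make $X$ an antichain.

### 5.1 Subsets of Logarithmic Size

For $t\ge1$ and $0\le\alpha<1$, define
$$g(t)=\ln\frac{4^t\,\Gamma(t+1)^2}{\Gamma(2t+1)},\qquad c(\alpha)=\min_{t\ge1}\frac{\alpha+2t(1-\alpha)}{g(t)}.$$
Wallis' integral $e^{-g(t)}=\frac2\pi\int_0^{\pi/2}\sin^{2t}x\,dx$ shows that $g$ is positive, increasing, and concave. Since $g(t)\sim\frac12\ln t$, the minimum is attained, and $c(\alpha)\to0$ as $\alpha\to1$. From $g(1)=\ln2$ and $g'(1)=2\ln2-1$, we get $c(\alpha)=(2-\alpha)/\ln2$ for $\alpha\le2-2\ln2\approx0.614$. For larger $\alpha$, the value is strictly smaller than $(2-\alpha)/\ln 2$.

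**Theorem 3.** *In the random problem, suppose that $k-2\log_2m\to\infty$ and $\ln\ln k/\ln m\to\alpha\in[0,1)$. Then $k_{\min}/\ln m\to c(\alpha)$ in probability.*

**Proof:** Let $t$ attain the minimum, and put $c=c(\alpha)$ and $s=t-1$. We may assume that the objective values have the Beta$(t,t)$ distribution $\nu(dx)=x^s(1-x)^s\,dx/\mathrm B(t,t)$. All densities in this proof refer to powers of $\nu$. Define
$$q_t(x,y)=e^{g(t)}\,\big(2(1-x)\big)^{-s}(2y)^{-s}\,\mathbf 1_{x<y}.$$
We have
$$\int_x^1(2y)^{-s}\,\nu(dy)=\frac{2^{-s}(1-x)^t}{t\,\mathrm B(t,t)},\qquad e^{g(t)}=2\cdot4^s\,t\,\mathrm B(t,t).$$
So $q_t$ is a probability density with first marginal $2(1-x)$ and, by symmetry, second marginal $2y$. On $d$ coordinates, its product is
$$q_t^{\otimes d}(a,b)=e^{dg(t)}\big(P_-(a)P_+(b)\big)^{-s}\prod_{i\le d}\mathbf 1_{a_i<b_i},\tag{4}$$
with marginals $P_-(a)=\prod_{i\le d}2(1-a_i)$ and $P_+(b)=\prod_{i\le d}2b_i$.

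*Upper bound.* Put $\theta=mL^2/\ln k=m^{1-\alpha+o(1)}$ and
$$d=\Big\lceil\frac{L+(2t-1)\ln\theta}{g(t)}\Big\rceil=(c+o(1))L.$$
We show that $k_{\min}\le d+2$ whp, and may assume $k>d$. Reveal the first $d$ objectives. By Markov's inequality, a solution has $P_->\theta$ or $P_+>\theta$ with probability at most $2/\theta$. By (4), two solutions $a,b$ satisfy $P_-(a),P_+(b)\le\theta$ and $a\le b$ in these objectives with probability at most $\theta^{2s}e^{-dg(t)}\le1/(m\theta)$.

Let $Y$ consist of the solutions of the first kind and one solution from each pair of the second kind. Then $X\setminus Y$ is an antichain in the first $d$ objectives, and $\mathbb E|Y|\le3m/\theta=3\ln k/L^2$. So whp $|Y|\le\ln k/(2L)$.

If $Y$ is empty, we are done. Otherwise $k\ge m^2$, and at least $k/2$ objectives are unrevealed. Write $Y=\{y_1,y_2,\dots\}$. A fresh objective ranks each $y_i$ as the $i$th best solution with probability at least $m^{-|Y|}\ge k^{-1/2}$. The same bound holds for ranking each $y_i$ as the $i$th worst. So whp objectives of both kinds exist. Adding one of each makes every pair that meets $Y$ incomparable.

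*Lower bound.* Under $q_t$, both $y$ and $1-x$ have the Beta$(t+1,t)$ distribution. Hence
$$\mathbb E\ln(2y)=\mathbb E\ln(2(1-x))=\ln2+\frac{\Gamma'}{\Gamma}(t+1)-\frac{\Gamma'}{\Gamma}(2t+1)=\frac{g'(t)}2,$$
and $\mathbb E\ln q_t=g(t)-sg'(t)$. The function $u\mapsto\alpha+2u(1-\alpha)-cg(u)$ is nonnegative on $[1,\infty)$ and vanishes at $t$. So $cg'(t)/2\le1-\alpha$, with equality if $s>0$. In both cases,
$$c\,\big(g(t)-sg'(t)\big)=\alpha+2t(1-\alpha)-2s(1-\alpha)=2-\alpha.$$

Fix $\varepsilon\in(0,1)$, and now put $d=\lfloor(1-\varepsilon)cL\rfloor$ and $\delta=\varepsilon(1-\alpha)/2$. Note that $d\le k$. Draw $(a,b)$ from (4). By the law of large numbers, whp
$$q_t^{\otimes d}(a,b)\le\tfrac12m^{2-\alpha-\delta},\qquad P_-(a),\,P_+(b)\le\tfrac12m^{1-\alpha-\delta}.$$
Conditioning on this event gives an $(m^{2-\alpha-\delta},m^{1-\alpha-\delta})$-bounded probability density supported on comparable pairs.

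By Lemma 1 with $n=\lfloor m/2\rfloor$, a fixed set of $d$ objectives makes $X$ an antichain with probability at most $2\exp(-\Omega(m^{\alpha+\delta}))$. There are at most $k^d=\exp(m^{\alpha+o(1)})$ such sets. Since $X$ is whp an antichain under all $k$ objectives, whp $k_{\min}>d$. □

The upper bound is constructive. It keeps the first $d$ objectives and searches for only two more, so in this range a polynomial-time algorithm whp solves MOSS within a factor $1+o(1)$.

### 5.2 Subsets of Constant Size

**Theorem 4.** *In the random problem, fix $d\ge2$ and suppose that $\ln k/(m\ln m)\to\beta\in(0,\infty]$. Then whp $k_{\min}\le d$ if $\beta>1/(d(d-1))$, and whp $k_{\min}>d$ if $\beta<1/(d(d-1))$.*

**Proof:** For fixed $d$, the probability that $m$ uniform points of $[0,1]^d$ form an antichain is $m^{-m/(d-1)}e^{O(m)}$; see [9, Theorem 1.1] and the earlier work cited there. A union bound over at most $k^d$ subsets gives the second assertion.

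For the first, let $N=\lceil m^{1/(d-1)}\rceil$. Divide $[0,1]^d$ into cells of side $1/(dN)$, indexed by $\{0,\dots,dN-1\}^d$. Keep the cells whose first $d-1$ indices are less than $N$ and whose index sum is $(d-1)(N-1)$. There are $K=N^{d-1}\ge m$ of them. Interior points of different kept cells are incomparable, and any $d-1$ indices determine a kept cell.

Place the $m$ solutions in distinct, uniformly chosen kept cells, and uniformly within these cells. There are $K!/(K-m)!\ge(K/e)^m$ assignments of cells. View the density of this configuration as a function $h$ of $d$ objectives, each a vector in $[0,1]^m$. It is supported on antichains, and $h\le(ed^dN)^m$. For every proper subset $J$ of the $d$ objectives, its marginal satisfies $h_J\le(ed^{d-1})^m$.

Take $d$ disjoint blocks of $\kappa=\lfloor k/d\rfloor$ objectives. Let $U$ be the average of $h$ over all choices of one objective per block, so that $\mathbb EU=1$. Two choices that agree exactly in the blocks of $J\ne\emptyset$ have covariance at most $\int h_J^2\le\sup h_J$. Thus
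$$\operatorname{Var}U\le\sum_{J\ne\emptyset}\kappa^{-|J|}\sup h_J\le e^{O(m)}\big(\kappa^{-1}+\kappa^{-d}m^{m/(d-1)}\big)\to0.$$
So whp $U>0$, and some $d$ objectives make $X$ an antichain. □

In particular, the value 2 expected in [6] is reached only at $k=m^{(1/2+o(1))m}$.

## 6 Discussion

For independent uniform objectives, the results give the following picture, whp and outside the two transition windows.

| number of objectives | $k_{\dim}$ | $k_{\rm lin}$ | $k_{\min}$ |
|---|---|---|---|
| below $\log_{\pi/2}m$ | $k$ | $k$ | $k$ |
| between $\log_{\pi/2}m$ and $2\log_2m$ | at most 3 | $k$ | $k$ |
| above $2\log_2m$ | 2 | 2 | Theorems 3 and 4 |

The thresholds also bear on reduction from partial information, an issue raised in [6]. Regard $X$ as a sample from the full cube, where no objective is dispensable. Up to factors polynomial in $k$, it takes $2^{k/2}$ sampled solutions to refute every linear reduction, and $(\pi/2)^k$ to refute every reduction. A reduction found on a smaller sample need not reflect any redundancy in the underlying problem.

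The results are asymptotic, and the constant 100 has not been optimized. We have not determined the behavior inside the windows. Between the ranges of Theorems 3 and 4, our proofs give only that $k_{\min}$ tends to infinity and is $o(\ln m)$. Correlated objectives and approximate preservation of dominance also remain open. Lemmas 1 and 2 do not require independent objectives, so for correlated models the lower bounds depend on finding a suitable distribution of test pairs.

## A Proofs of the Sampling Lemmas

A nonnegative function $Y$ of independent variables is *self-bounding* if there are functions $Y_i$, not depending on the $i$th variable, with $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Sums of independent $[0,1]$-valued variables are examples. The lower tail bound of [5] gives, for every self-bounding $Y$,
$$\Pr[Y\le\mathbb EY/2]\le\exp(-\mathbb EY/8).\tag{5}$$

**Proof of Lemma 1:** Put $M'=M+W/n$ and
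$$u(b)=\frac1n\sum_i\ell(a_i,b),\qquad Z=\int\min\{u(b),M'\}\,db.$$
We have $\mathbb Eu(b)\le M$ and $\operatorname{Var}u(b)\le(W/n)\,\mathbb Eu(b)$, so $\mathbb E[u(b)^2]\le M'\,\mathbb Eu(b)$. Since $\min\{u,M'\}\ge u-u^2/(4M')$, it follows that $\mathbb EZ\ge3\mu/4$.

Define $Z_i$ like $Z$, with the $i$th summand of $u$ deleted. Then $0\le Z-Z_i\le M/n\le M'/n$. For the concave function $\chi(u)=\min\{u,M'\}$ and $0<x\le u$, we have $\chi(u)-\chi(u-x)\le(x/u)\chi(u)$. Summing over the summands of $u(b)$ and integrating gives $\sum_i(Z-Z_i)\le Z$. Hence $nZ/M'$ is self-bounding, and (5) yields
$$\Pr[Z\le3\mu/8]\le\exp\big(-3\mu n/(32M')\big).$$

Now fix $a_1,\dots,a_n$ with $Z>3\mu/8$. Apply (5) to $\sum_j\chi(u(b_j))/M'$, which has mean $nZ/M'$. Except with probability $\exp(-3\mu n/(64M'))$, we get
$$\frac1{n^2}\sum_{i,j}\ell(a_i,b_j)\ge\frac1n\sum_j\chi(u(b_j))>\frac Z2>\frac\mu6.$$
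Since $3/64>1/22$, the lemma follows. □

**Proof of Lemma 2:** Put $\delta=\varepsilon/500$, and call $n^{-2}\sum_{i,j}\ell(a_i,b_j;\sigma_i,\tau_j)$ the *loss* of a labeling. We first show that the labels on one side can be replaced by a function with a short description.

Fix the sample and a labeling of loss $\lambda$. Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,n\}$, and put
$$y(b,\tau)=\frac1n\sum_{i=1}^n\ell(a_i,b;\sigma_i,\tau),\qquad\hat y(b,\tau)=\frac1r\sum_{h=1}^r\ell(a_{i_h},b;\sigma_{i_h},\tau).$$
A $[0,1]$-valued variable $\xi$ satisfies $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. By Markov's inequality, for fixed $(b,\tau)$, each of the two inequalities
$$y/2-\delta\le\hat y\le2y+\delta$$
fails with probability at most $e^{-r\delta/W}\le1/(4n|\Lambda|)$. So some choice of indices satisfies both for all $b_j$ and all $\tau$.

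For this choice and every $b\in B$, let $G(b)$ be the first minimizer of $\hat y(b,\cdot)$ in a fixed ordering of $\Lambda$. Then
$$y(b_j,G(b_j))\le2\hat y(b_j,G(b_j))+2\delta\le2\hat y(b_j,\tau_j)+2\delta\le4y(b_j,\tau_j)+4\delta.$$
Replacing each $\tau_j$ by $G(b_j)$ thus gives loss at most $4\lambda+4\delta$. The function $G$ is measurable, and it is determined by $r$ sample points and $r$ labels.

Suppose that a labeling of loss zero exists. Apply this step once, and then again with the two sides exchanged. We obtain functions $F:A\to\Lambda$ and $G:B\to\Lambda$ whose labeling has loss at most $20\delta$. They are described by $r$ indices and $r$ labels on each side, so there are at most $(n|\Lambda|)^{2r}$ descriptions.

Fix a description and condition on the points that it names. Then $F$ and $G$ are fixed, and $\ell(a,b;F(a),G(b))$ is a $(W,M)$-bounded function with integral at least $\varepsilon$. Take the first $n-r$ unnamed points on each side. These are independent samples, and $n-r\ge n/2\ge r\ge W$.

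If the loss on the whole sample is at most $20\delta$, the average loss on these points is at most $80\delta<\varepsilon/6$. By Lemma 1, this has probability at most $2\exp(-\varepsilon n/(44(M+1)))$. Summing over the descriptions proves the lemma. □

## B Proof of the Volume Bound

**Proof of Lemma 4:** Let $S$ be the operator on $L^2(0,1)$ with kernel $\rho^{-1}\mathbf 1_{x+y<1}$, and let $S_l\ge0$ be the kernel of $S^l$. Its spectrum is classical, cf. [8]. Direct integration shows that the orthonormal basis $e_j(x)=\sqrt2\cos((2j-1)\pi x/2)$, $j\ge1$, consists of eigenfunctions with eigenvalues $\lambda_j=(-1)^{j-1}/(2j-1)$. In particular, $\|S\|=1$ and $e_1=\varphi$. For $l\ge2$,
$$S_l(x,y)=\sum_j\lambda_j^l\,e_j(x)e_j(y)$$
holds everywhere, since the series converges uniformly and $S_l$ is continuous.

Put $I(H)=p(H)/\rho^{v+1}$. We must show that $I(H)\le0.99\,\pi/2=1.555\ldots$

Write $S_l=E+R_l$ with $E(x,y)=\varphi(x)\varphi(y)$. For $l\ge3$,
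$$\iint R_l^2\le\frac{\pi^6}{960}-1<0.0015,\qquad|R_l|\le2\Big(\frac{\pi^2}8-1\Big)<1.\tag{6}$$

*Case 1: two cycles joined by a path.* Let the cycles have even lengths $a,b\ge4$, and let the path have length $c\ge0$. With $h_l(x)=S_l(x,x)$, we have $I(H)=\langle h_a,S^ch_b\rangle$. The series shows that $0\le h_l\le h_4$ for even $l\ge4$. From $S_2(x,y)=\rho^{-2}\min\{1-x,1-y\}$, we get $h_4(1-u)=\rho^{-4}(u^2-\frac23u^3)$. Therefore
$$I(H)\le\int h_4^2=\frac{13}{315}\Big(\frac\pi2\Big)^8<1.53.$$

*Case 2: three paths of lengths $a,b,c\ge2$.* Here $I(H)=\iint S_aS_bS_c$. By Hölder's inequality, it suffices to bound $\iint S_l^3$ for all $l\ge2$. For $l=2$, the integral is $(\pi/2)^6/10<1.51$.

Let $l\ge3$. We have $\iint E^3=\langle\varphi^2,e_1\rangle^2=128/(9\pi^2)<1.442$. Parseval's identity and $\int\varphi^4=3/2$ give
$$\iint E^2R_l=\sum_{j\ge2}\lambda_j^l\langle\varphi^2,e_j\rangle^2\le\frac1{27}\Big(\frac32-\frac{128}{9\pi^2}\Big)<0.003.$$
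Together with $E\le2$ and (6), this yields
$$\iint S_l^3<1.442+3\cdot0.003+6\cdot0.0015+0.0015<1.47.$$

*Case 3: three paths, one of length 1.* Since $H$ is simple and bipartite, the other two lengths $b,c$ are at least 3. With $\Delta=\{x+y<1\}$, we have $I(H)=\frac\pi2\iint_\Delta S_bS_c$. Moreover,
$$\iint_\Delta E^2=\iint_\Delta(1+\cos\pi x)(1+\cos\pi y)\,dx\,dy=\frac12+\frac4{\pi^2}.$$
The Cauchy–Schwarz and triangle inequalities, together with (6), give
$$I(H)\le\frac\pi2\Big(\sqrt{\tfrac12+\tfrac4{\pi^2}}+\sqrt{0.0015}\Big)^2<0.99\cdot\frac\pi2.$$
This covers all bipartite bicycles. □
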